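\documentclass[11pt,reqno]{amsart}
\usepackage[shortlabels]{enumitem}
\usepackage{mathtools,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\qry}{\mathsf{qry}}

\begin{document}
\title[Matrix inversion over extension fields]{Matrix inversion over extension fields\\ via matrix operations over the base field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frobenius inversion inverts a matrix over a quadratic extension with two inversions and three multiplications over the base field. We extend the optimality theorem of Dai, Lim, and Ye for this algorithm to extensions of any finite degree $d$, counting multiplications and inversions of $n\times n$ matrices over the base field and treating linear combinations as free. An algorithm valid for all $n$ needs at least $d$ inversions, which is attained, and at least $4d-3$ operations in total; for $d=2$ these numbers are two and five. Both bounds persist for algorithms that are tailored to one value of $n$ and use arbitrary constant matrices, provided $n$ is exponentially large in the number of operations. Conversely, when constant matrices are allowed, $O(d)$ operations invert a generic matrix over any simple extension whenever $n\ge\sqrt d$, and the complexity is then $\Theta(d)$. For a separable tower of $m$ quadratic extensions and $n$ divisible by $2^{\lceil m/2\rceil}$, this lowers the $3(3^m-2^m)$ multiplications of iterated Frobenius inversion to $O(2^m)$ with the same number of inversions.
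\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The inverse of a complex matrix $A+iB$ with invertible real part is
\begin{equation}\label{eq:Frob}
(A+iB)^{-1}=(A+BA^{-1}B)^{-1}-iA^{-1}B(A+BA^{-1}B)^{-1}.
\end{equation}
Evaluating the right side takes two real inversions and three real multiplications. Dai, Lim, and Ye \cite{DLY} call this \emph{Frobenius inversion}. Their main theorem \cite[Theorem~2.5]{DLY} states that it is optimal over every quadratic extension; in particular, one cannot do with fewer than two inversions or with fewer than five operations. By iterating it, they invert a matrix over a tower of $m$ quadratic extensions with $2^m$ inversions and $3(3^m-2^m)$ multiplications \cite[Theorem~2.10]{DLY}. In terms of the degree $d=2^m$, this cost grows like $d^{\log_2 3}$. They give no lower bound for $d>2$.

We take up the same question for an extension $\FF/\Bbbk$ of arbitrary degree $d\ge2$. The \emph{length} of an algorithm is its number of multiplications and inversions of $n\times n$ matrices over $\Bbbk$. Linear combinations are free. Constant matrices may be used, but multiplying by one is charged like any other multiplication. An algorithm is \emph{uniform} if, like \eqref{eq:Frob}, it uses only scalar constants and works for all $n$. Precise definitions are in Section~\ref{sec:notation}. We prove the following.
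\begin{enumerate}[(i)]
\item An inversion algorithm of length $s$ performs at least $d$ inversions if $n>d\cdot3^s$ (Theorem~\ref{thm:lower}). For uniform algorithms the minimum is exactly $d$ (Corollary~\ref{cor:uniform}).
\item Every inversion algorithm has length at least $4d-3$ if $n>d\cdot27^{d-1}$ (Theorem~\ref{thm:lower}). In particular, this holds for every uniform algorithm.
\item If $\FF/\Bbbk$ is simple and $n\ge\sqrt d$, then there is an inversion algorithm of length $O(d)$, and no algorithm has length below $d$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:theta}). If moreover $d=2^m$ and $2^{\lceil m/2\rceil}$ divides $n$, then our algorithm performs exactly $d$ inversions. It uses constant matrices and so is not uniform.
\end{enumerate}
For uniform algorithms and $d=2$, statements (i) and (ii) give the two inversions and five operations of \cite{DLY}. For $n\ge55$, they show that even constant matrices cannot bring the five operations down to four. Both statements also hold when $\FF$ is a division algebra.

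\subsection{Why not count multiplications alone}\label{sec:mul}

The count of five in \cite{DLY} is obtained by adding two separate bounds. One of them asserts that three multiplications are needed no matter how many inversions are used. This assertion does not hold. In the spirit of Hua's identity, put
\[
S_\pm\coloneqq A\pm B-2(A^{-1}\pm B^{-1})^{-1}.
\]
With $T=A^{-1}B$ we have $S_\pm=A(I+T^2)(I\pm T)^{-1}$ and $(A+iB)^{-1}=(I-iT)(I+T^2)^{-1}A^{-1}$. Hence, for generic $A$ and $B$,
\[
(A+iB)^{-1}=\tfrac12(S_+^{-1}+S_-^{-1})-\tfrac i2(S_+^{-1}-S_-^{-1}),
\]
which takes six inversions and no multiplications. A lower bound on the total has to account for such exchanges, and we will not rely on the lower bounds in \cite{DLY}. Our route is to show that $d$ inversions must be nested inside one another, and that three consecutive operations of either kind add at most one level of nesting.

\subsection{Why restrict the matrix size}\label{sec:size}

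Some hypothesis on $n$ is unavoidable in (i). If $E_{ab}$ are the matrix units, then $\sum_k E_{ka}ME_{bk}=M_{ab}I$. For fixed $n$, any matrix of polynomials in the input entries can therefore be computed without inversions, and by Cramer's rule a single inversion then suffices. Statement (i) says that saving even one inversion forces the length up to at least $\log_3(n/d)$.

\subsection*{Caveat}
All results concern exact arithmetic and generic inputs. As with \eqref{eq:Frob}, our algorithms break down when a matrix that they invert is singular. The constant in (iii) is large, and we make no claim about speed or accuracy in floating point arithmetic.

\subsection{Previous works}\label{sec:prev}

The closest work is \cite{DLY}, which also surveys the history of \eqref{eq:Frob}. Chen, Uhlmann, and Ye \cite{CUY} carry Frobenius inversion over to quaternions. They give an algorithm with four real inversions, and their optimality statement concerns the number of complex inversions. Corollary~\ref{cor:uniform} shows that four real inversions are also the fewest possible for a uniform algorithm.

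Reutenauer \cite{Reu} proved that the entries of the inverse of a $d\times d$ matrix of $d^2$ noncommuting variables require $d$ nested inversions. Hrube\v{s} and Wigderson \cite{HW} turned this into a lower bound on formula size by rewriting small formulas with little nesting, and our proof of (ii) follows the same overall plan. Reutenauer's theorem does not cover our setting, which has only $d$ matrix variables, a fixed matrix size, and constants that need not be scalar. We prove the required bound on nesting directly, using derivations.

Our algorithms draw on several known ideas: recursive block inversion \cite{Str69}, divide-and-conquer versions of the Schur algorithm for Toeplitz systems \cite{AG,deHoog}, trading the degree of a polynomial matrix for its dimension \cite{Sto}, and embedding many independent products in one matrix product \cite{Str87}. The Schur algorithm alone gives a uniform algorithm of length $O(d\log d)$. We record this as Proposition~\ref{prop:uniform} and regard it as essentially known. Block inversion alone, continued down to scalars, makes a number of calls that grows with $n$. The new point in (iii) is that the logarithm can be removed while every call is charged as a full $n\times n$ operation.

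\subsection{Notations and conventions}\label{sec:notation}

Let $\FF$ be a division algebra of dimension $d\ge2$ over a field $\Bbbk$, with basis $\xi_0,\dots,\xi_{d-1}$. Let $A_0,\dots,A_{d-1}$ be $n\times n$ matrices of independent commuting indeterminates, and let $\EE$ be the field that these indeterminates generate over $\Bbbk$. Put
\[
\DD\coloneqq\EE\otimes_\Bbbk\FF,\qquad X\coloneqq\xi_0A_0+\dots+\xi_{d-1}A_{d-1}\in\DD^{n\times n}.
\]
The ring $\DD$ is a central localization of a polynomial ring over $\FF$, so it has no zero divisors. Being finite-dimensional over $\EE$, it is a division ring. The generic matrix $X$ is invertible, since the determinant of its regular representation takes the value $1$ at $X=I$. A linear form $\lambda:\FF\to\Bbbk$ extends to an $\EE$-linear map $\DD\to\EE$, which we apply entrywise to matrices and vectors.

An \emph{algorithm of length $s$} is a sequence $Z_1,\dots,Z_s\in\EE^{n\times n}$ with the following property. Writing
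\[
V_t\coloneqq\Bbbk^{n\times n}+\operatorname{span}_\Bbbk\{A_0,\dots,A_{d-1},Z_1,\dots,Z_t\},
\]
each $Z_t$ is either a \emph{multiplication} $PQ$ or an \emph{inversion} $P^{-1}$, with $P,Q\in V_{t-1}$. It is an \emph{inversion algorithm} if $\lambda(X^{-1})\in V_s$ for every $\lambda$, that is, if it produces all $d$ coordinates of $X^{-1}$. The choice of basis is immaterial. Correctness is an identity of rational functions, also when $\Bbbk$ is finite. A \emph{uniform} inversion algorithm is one list of instructions, with only scalar matrices as constants, that is an inversion algorithm for every $n$.

Implied constants are absolute when $\Bbbk$ is infinite, and depend at most on $\Bbbk$ when it is finite.

\section{Lower bounds over extensions of arbitrary degree}\label{sec:lower}

We first bound the nesting of inversions from below (Theorem~\ref{thm:height}) and then convert this into operation counts (Theorem~\ref{thm:lower}). In this section $\FF$ is any division algebra of dimension $d$.

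\subsection{Nested inversions}

An \emph{expression} is a finite rooted tree whose internal nodes are sums of two terms, products of two factors, or inverses of nonsingular matrices. Each leaf is either a \emph{constant} in $\Bbbk^{n\times n}$ or a \emph{variable} $\mu(X)$, where $\mu:\FF\to\Bbbk$ is linear. We use the same letter for an expression and for its value in $\EE^{n\times n}$. Its \emph{size} is the number of variable leaves. Its \emph{height} is the largest number of inverses on a path from the root to a leaf.

When an expression $\Phi$ is applied to a vector $v\in\EE^n$, each variable leaf is applied to some vector in $\EE^n$. We call these vectors \emph{queries} and collect them in a list $\qry(\Phi,v)$. The list is empty if $\Phi$ is a constant and is $(v)$ if $\Phi$ is a variable. Otherwise, with $\frown$ denoting concatenation,
\begin{align*}
\qry(\Phi+\Psi,v)&\coloneqq\qry(\Psi,v)\frown\qry(\Phi,v),\\
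\qry(\Phi\Psi,v)&\coloneqq\qry(\Psi,v)\frown\qry(\Phi,\Psi v),\\
\qry(\Phi^{-1},v)&\coloneqq\qry(\Phi,\Phi^{-1}v).
\end{align*}
The number of queries equals the size.

For $H=\sum_j\xi_jH_j\in\DD^{n\times n}$ with $H_j\in\EE^{n\times n}$, define the derivation
\[
\partial_H\coloneqq\sum_{j,a,b}(H_j)_{ab}\frac{\partial}{\partial(A_j)_{ab}}
\]
of $\EE$. We extend it to $\DD$ as $\partial_H\otimes1$ and apply it entrywise. Then $\partial_HX=H$, and $H\mapsto\partial_H$ is $\EE$-linear. The first lemma says that a direction $H$ goes unnoticed if it annihilates all queries.

\begin{lemma}\label{lem:all}
Let $\Phi$ be an expression, $v\in\EE^n$, and $H\in\DD^{n\times n}$. Suppose $Hw=0$ for every $w$ in $\qry(\Phi,v)$. Then $(\partial_H\Phi)v=0$. If in addition $\partial_Hv=0$, then $\partial_H(\Phi v)=0$ and $\partial_Hw=0$ for every $w$ in $\qry(\Phi,v)$.
\end{lemma}
\begin{proof}
The first assertion is clear for a constant. For a variable, $(\partial_H\mu(X))v=\mu(H)v=\mu(Hv)=0$, because $v$ has entries in $\EE$. It extends to all expressions by induction, using additivity and
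\[
\partial_H(\Phi\Psi)\,v=(\partial_H\Phi)(\Psi v)+\Phi\,(\partial_H\Psi)v,\qquad
\partial_H(\Phi^{-1})\,v=-\Phi^{-1}(\partial_H\Phi)(\Phi^{-1}v).
\]
If $\partial_Hv=0$, then $\partial_H(\Phi v)=0$ by the product rule. Applied to the expressions $\Psi$ and $\Phi^{-1}$ in the recursive definition of $\qry$, this shows that $\partial_H$ annihilates each of the vectors $v$, $\Psi v$, $\Phi^{-1}v$ passed to a subexpression. The last assertion follows by induction.
\end{proof}

If $H$ is only known to annihilate an initial segment of the queries, we need one further condition for each inverse that is still unfinished at that point.

\begin{lemma}\label{lem:prefix}
Let $\Phi$ be an expression of height at most $h$, let $\qry(\Phi,v)=(w_1,\dots,w_N)$, and let $1\le k\le N$. There is a set $\mathcal Z\subseteq\EE^n$ of at most $h$ vectors such that, for every $H\in\DD^{n\times n}$, the conditions
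\[
\partial_Hv=0,\qquad Hw_1=\dots=Hw_{k-1}=0,\qquad \partial_Hz=0\ \text{ for all }z\in\mathcal Z
\]
imply $\partial_Hw_1=\dots=\partial_Hw_k=0$.
\end{lemma}
\begin{proof}
We use induction on the expression. For a variable, $w_1=v$ and we take $\mathcal Z=\varnothing$.

Consider $\Phi_1+\Phi_2$ or $\Phi_1\Phi_2$. If the $k$th query comes from $\Phi_2$, use the set given by induction for $\Phi_2$ and $v$. Otherwise $H$ annihilates all of $\qry(\Phi_2,v)$. By Lemma~\ref{lem:all}, $\partial_H$ annihilates these queries as well as $\Phi_2v$. Now use the set given by induction for $\Phi_1$, with the vector $v$ in the case of a sum and $\Phi_2v$ in the case of a product.

For $\Phi_1^{-1}$, put $z=\Phi_1^{-1}v$. Induction for $\Phi_1$ and $z$ gives a set of at most $h-1$ vectors, to which we add $z$.
\end{proof}

\begin{theorem}[Height of the inverse]\label{thm:height}
Let $v\in\Bbbk^n$ be a nonzero vector and $\lambda:\FF\to\Bbbk$ a nonzero linear form. If an expression $\Phi$ of size at most $N$ and height at most $h$ satisfies $\Phi v=\lambda(X^{-1}v)$, then
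\[
hn\ge d(n-N).
\]
In particular, this holds if $\Phi=\lambda(X^{-1})$.
\end{theorem}
\begin{proof}
We may assume that the size is exactly $N$. Regard $\DD^n$ as a right vector space over $\DD$, so that $\DD^{n\times n}$ is its ring of linear maps. Let $\qry(\Phi,v)=(w_1,\dots,w_N)$, let $W_k$ be the $\DD$-span of $w_1,\dots,w_k$, and put $y\coloneqq X^{-1}v$. Since $v$ is constant,
\begin{equation}\label{eq:dy}
\partial_Hy=-X^{-1}Hy.
\end{equation}
Hence, if $W$ is a $\DD$-subspace with $y\notin W$, then $\partial_Hy$ takes every value in $\DD^n$ as $H$ ranges over the matrices that vanish on $W$.

If $H$ vanishes on $W_N$, then $\lambda(\partial_Hy)=\partial_H(\Phi v)=0$ by Lemma~\ref{lem:all}. As $\lambda\ne0$, this forces $y\in W_N$. Let $k$ be least with $y\in W_k$. Since $y\ne0$, we have $k\ge1$. Take $\mathcal Z$ from Lemma~\ref{lem:prefix} for this $k$, and define the $\EE$-vector spaces
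\[
T_0\coloneqq\{H\in\DD^{n\times n}:HW_{k-1}=0\},\qquad
T\coloneqq\{H\in T_0:\partial_Hz=0\text{ for all }z\in\mathcal Z\}.
\]
Each $z\in\mathcal Z$ lies in $\EE^n$ and so imposes at most $n$ linear conditions. Thus $\dim_\EE T_0/T\le hn$.

Write $y=\sum_{j\le k}w_j\alpha_j$ with $\alpha_j\in\DD$. For $H\in T$, Lemma~\ref{lem:prefix} gives
\[
\partial_Hy=\sum_{j\le k}w_j\,\partial_H\alpha_j\in W_k.
\]
So $H\mapsto\partial_Hy$ induces an $\EE$-linear map $T_0/T\to\DD^n/W_k$. This map is surjective by \eqref{eq:dy}, because $y\notin W_{k-1}$. Therefore $hn\ge\dim_\EE\DD^n/W_k\ge d(n-k)\ge d(n-N)$.
\end{proof}

\subsection{Operation counts}

An algorithm may perform an inversion at every step. Nevertheless, after denominators are cleared, it gains only one level of nesting in three steps.

\begin{lemma}[Three steps per level]\label{lem:three}
In any algorithm of length at least $3h$, every element of $V_{3h}$ is the value of an expression of height at most $h$ and size at most $27^h$.
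\end{lemma}
\begin{proof}
An element of $V_0$ is a constant plus a variable, which settles $h=0$. For the inductive step, consider expressions whose leaves are constants or elements of $V_t$, and call the number of leaves of the second kind the \emph{weight}. It suffices to show that every element of $V_{t+3}$ has such an expression of height at most one and weight at most $27$.

Write $Y_j=Z_{t+j}$. We show in turn that $Y_1,Y_2,Y_3$ have expressions of height at most one and weights at most $2,6,18$. Then the elements of $V_t,V_{t+1},V_{t+2},V_{t+3}$ have weights at most $1,3,9,27$. The claim for $Y_j$ is immediate if $Y_j$ is a multiplication. It is also immediate if $Y_j$ is the first inversion among the three steps, since its argument then has height zero. Three cases remain, in which Greek letters denote scalars.

\underline{Case I:} $Y_{j-1}=U^{-1}$ is the first inversion and $Y_j$ is the second. Then
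\[
Y_j=(P+\alpha U^{-1})^{-1}=(UP+\alpha I)^{-1}U,
\]
where $U,P\in V_{t+j-2}$ have height zero. The weight is at most $3$ if $j=2$ and at most $9$ if $j=3$.

\underline{Case II:} $Y_1=U^{-1}$, $Y_2=(P+\alpha Y_1)(Q+\beta Y_1)$, and $Y_3=(R+\gamma Y_1+\delta Y_2)^{-1}$, with $U,P,Q,R\in V_t$. Then
\[
Y_3=U\bigl[URU+\gamma U+\delta(UP+\alpha I)(QU+\beta I)\bigr]^{-1}U,
\]
which has weight $10$.

\underline{Case III:} $Y_1=U^{-1}$, $Y_2=(P+\alpha Y_1)^{-1}$, and $Y_3=(R+\gamma Y_1+\delta Y_2)^{-1}$, with $U,P,R\in V_t$. Put $L=UP+\alpha I$, so that $Y_2=L^{-1}U$. Then
\[
Y_3=U\bigl[LRU+\gamma L+\delta U^2\bigr]^{-1}L,
\]
which has weight $11$.

The matrices inverted in the three cases equal $UY_j^{-1}$, $UY_3^{-1}U$, and $LY_3^{-1}U$, so they are nonsingular.
\end{proof}

\begin{theorem}[Lower bounds in arbitrary degree]\label{thm:lower}
Let $\FF$ be a field extension of $\Bbbk$ of degree $d$, or more generally a division algebra of dimension $d$ over $\Bbbk$. Consider an inversion algorithm of length $s$ for $n\times n$ matrices over $\FF$, with arbitrary constant matrices.
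\begin{enumerate}[\normalfont(i)]
\item If $n>d\cdot3^s$, then it performs at least $d$ inversions.
\item If $n>d\cdot27^{d-1}$, then $s\ge4d-3$.
\item For every $n$, we have $s\ge d$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Every element of $V_t$ has the form $R+\gamma PQ$ or $R+\gamma P^{-1}$ with $P,Q,R\in V_{t-1}$, according to the type of $Z_t$. By induction it has an expression of size at most $3^t$ whose height is at most the number of inversions among $Z_1,\dots,Z_t$. If the algorithm has $h$ inversions, Theorem~\ref{thm:height} gives $h\ge d-d\cdot3^s/n>d-1$.

(ii) Suppose $s\le4d-4$. By appending trivial multiplications we may assume equality. The linear forms on $\FF$ make up a space of dimension $d$, whereas $\dim_\Bbbk V_s/V_{3d-3}\le d-1$. Hence $\lambda(X^{-1})\in V_{3d-3}$ for some $\lambda\ne0$. Lemma~\ref{lem:three} and Theorem~\ref{thm:height} give $(d-1)n\ge d(n-27^{d-1})$, that is, $n\le d\cdot27^{d-1}$.

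(iii) If $s<d$, the same dimension count gives $\lambda(X^{-1})\in V_0$ for some $\lambda\ne0$. But $\lambda(X^{-1})$ is homogeneous of degree $-1$, and it is nonzero because its value at $X=\alpha^{-1}I$ is $\lambda(\alpha)I$. So its entries cannot all be polynomials.
\end{proof}

We will repeatedly use the block inversion formula
\begin{equation}\label{eq:block}
\begin{bmatrix}P&Q\\R&S\end{bmatrix}^{-1}
=\begin{bmatrix}P^{-1}+P^{-1}Q\Delta^{-1}RP^{-1}&-P^{-1}Q\Delta^{-1}\\-\Delta^{-1}RP^{-1}&\Delta^{-1}\end{bmatrix},
\qquad\Delta\coloneqq S-RP^{-1}Q,
\end{equation}
which takes two inversions and six multiplications of blocks.

\begin{corollary}[Uniform algorithms]\label{cor:uniform}
Let $\FF$ be as in Theorem~\ref{thm:lower}. The least number of inversions in a uniform inversion algorithm is exactly $d$, and every uniform inversion algorithm has length at least $4d-3$.
\end{corollary}
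\begin{proof}
For the lower bounds, take $n$ large in Theorem~\ref{thm:lower}. For the upper bound, the regular representation of $X$ is a $d\times d$ block matrix whose blocks are linear combinations of the $A_j$. It is the identity at $X=I$, so \eqref{eq:block} can be applied recursively and inverts it with $d$ inversions of size $n$. The coordinates of $X^{-1}$ are linear combinations of the blocks of the result.
\end{proof}

\section{Inversion over simple extensions}\label{sec:schur}

From now on $\FF=\Bbbk[\xi]$ is a simple field extension; this includes every finite separable extension. We use the basis $\xi_j=\xi^j$. Inverting $X$ then means inverting the polynomial $\sum_jA_jx^j$ modulo the minimal polynomial of $\xi$. This section sets up the Schur algorithm in a form that lets us change the block size during the recursion.

We need one standard fact. There is an integer $\kappa$ such that for every $\ell$ there are matrices $\alpha,\beta\in\Bbbk^{\kappa\ell\times\ell}$ and $\gamma\in\Bbbk^{(2\ell-1)\times\kappa\ell}$ with the following property: the product of two polynomials of degree less than $\ell$, with coefficient vectors $u$ and $v$, has coefficient vector
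\begin{equation}\label{eq:bilinear}
\gamma(\alpha u\circ\beta v),
\end{equation}
where $\circ$ is the entrywise product. For infinite $\Bbbk$, evaluation and interpolation give $\kappa=2$. For finite $\Bbbk$, the bilinear complexity of multiplication in the extension of degree $2\ell-1$ is $O(\ell)$. This was proved by Ballet \cite{Bal} with the method of Chudnovsky and Chudnovsky; see \cite[Section~3.2]{BCP}. Polynomial multiplication is a restriction of multiplication in that extension. Since \eqref{eq:bilinear} is a bilinear identity, it also holds for polynomials with matrix coefficients.

Let $\Loc\subseteq\EE$ be the local ring of rational functions defined at $X=I$, and let $\mm$ be the ideal of those that vanish there. The symbol $\equiv$ will always mean coefficientwise congruence modulo $\mm$. A matrix $M\equiv I$ over $\Loc$ is invertible over $\Loc$. Every matrix inverted by the algorithms below is of this kind, so they are all defined at $X=I$.

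\subsection{A two-point approximation problem}

For a Laurent polynomial $S$, write $(S)_{<k}$ for the sum of its terms of degree less than $k$, and $(S)_{\ge0}$ for the sum of its terms of nonnegative degree. A pair $F=[F_1,F_2]$, $G=[G_1,G_2]$ is \emph{admissible of block size $p$} if
\[
F_1,F_2\in\Loc^{p\times p}[x],\qquad G_1,G_2\in\Loc^{p\times p}[x^{-1}],\qquad G_1\equiv0,
\]
and both $F_1$ and $G_2$ have constant term $I$. A \emph{solution of order $k$} is a polynomial $Q\in\Loc^{2p\times2p}[x]$ of degree less than $k$ such that
\begin{equation}\label{eq:approx}
(FQ)_{<k}=[x^{k-1}I,\,0],\qquad (GQ)_{\ge0}=[0,\,I].
\end{equation}
We write $Q_{ab}$ for its $p\times p$ blocks. The conditions \eqref{eq:approx} involve only the coefficients of $x^0,\dots,x^{k-1}$ in $F$ and of $x^0,\dots,x^{1-k}$ in $G$. Our algorithms discard all other coefficients at the start of each recursive call, which preserves admissibility.

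\begin{lemma}[Modular inverse from a solution]\label{lem:modinv}
Let $f\in\Bbbk[x]$ be monic of degree $e\ge1$ with $f(0)\ne0$. Let $A\in\Loc^{p\times p}[x]$ have degree less than $e$ and satisfy $A\equiv I$. Put
\[
\widetilde A\coloneqq A+\frac{f}{f(0)}\bigl(I-A(0)\bigr),\qquad F\coloneqq[\widetilde A,\,fI],\qquad G\coloneqq x^{-e}[\widetilde A-I,\,fI].
\]
Then $(F,G)$ is admissible. If $Q$ is a solution of order $e$ and $g\in\Bbbk[x]$ is the inverse of $x^{e-1}$ modulo $f$, then $gQ_{11}$ is the inverse of $A$ modulo $f$.
\end{lemma}
\begin{proof}
Admissibility follows from $\widetilde A(0)=I$, $\deg\widetilde A\le e$, and $\widetilde A\equiv I$. Let $S=\widetilde AQ_{11}+fQ_{21}$. The second condition in \eqref{eq:approx} says that $S-Q_{11}$ has degree less than $e$, and hence so does $S$. The first condition now gives $S=x^{e-1}I$. Reduce modulo $f$ and multiply by $g$.
\end{proof}

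\begin{lemma}[Splitting the order]\label{lem:split}
Let $(F,G)$ be admissible of block size $p$.
\begin{enumerate}[\normalfont(i)]
\item Let $B$ and $C$ be the constant terms of $F_2$ and $G_1$. Then $\begin{bsmallmatrix}I&B\\C&I\end{bsmallmatrix}^{-1}$ is a solution of order one. It can be computed with $O(1)$ multiplications of size $p$ and one inversion, that of $I-CB\equiv I$.
\item Let $Q'$ be a solution of order $k'$, and put
\[
P\coloneqq Q'\diag(xI,I),\qquad F'\coloneqq x^{-k'}FP,\qquad G'\coloneqq GP.
\]
Then $(F',G')$ is admissible. If $Q''$ is a solution of order $k''$ for $(F',G')$, then $PQ''$ is a solution of order $k'+k''$ for $(F,G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq:approx}, \eqref{eq:block}, and $C\equiv0$.

For (ii), the first condition in \eqref{eq:approx} shows that $F'$ is a polynomial in $x$ and that $F_1'$ has constant term $I$. The second shows that $G'$ is a polynomial in $x^{-1}$ and that $G_2'$ has constant term $I$. Since $G_1\equiv0$, it also gives $(G_2Q'_{21})_{\ge0}\equiv0$. As $G_2$ has constant term $I$, a comparison of leading coefficients modulo $\mm$ yields $Q'_{21}\equiv0$. Thus $G_1'=x(G_1Q'_{11}+G_2Q'_{21})\equiv0$, and $(F',G')$ is admissible. Finally, $PQ''$ has degree less than $k'+k''$, and it satisfies \eqref{eq:approx} because $FPQ''=x^{k'}F'Q''$ and $GPQ''=G'Q''$.
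\end{proof}

\begin{proposition}[Uniform inversion]\label{prop:uniform}
Every simple extension of degree $d$ has a uniform inversion algorithm with $d$ inversions and $O(d\log d)$ multiplications.
\end{proposition}
\begin{proof}
Take $p=n$. By Lemma~\ref{lem:split} and \eqref{eq:bilinear}, a problem of order $k\ge2$ reduces to problems of orders $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$ with $O(k)$ multiplications. It is therefore solved with $k$ inversions and $O(k\log k)$ multiplications. Apply Lemma~\ref{lem:modinv} with $f$ the minimal polynomial of $\xi$, which has $f(0)\ne0$ since $d\ge2$. Multiplication by $g$ and reduction modulo $f$ are linear combinations of coefficients, and all constants are scalars.
\end{proof}

\subsection{Doubling the block size}

Put $y=x^2$. For a Laurent polynomial $S(x)=S^{\mathrm e}(y)+xS^{\mathrm o}(y)$ with $p\times p$ coefficients, define
\[
\widehat S\coloneqq\begin{bmatrix}S^{\mathrm e}&yS^{\mathrm o}\\S^{\mathrm o}&S^{\mathrm e}\end{bmatrix},
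\qquad\text{so that}\qquad
\widehat S\begin{bmatrix}R^{\mathrm e}\\R^{\mathrm o}\end{bmatrix}=\begin{bmatrix}(SR)^{\mathrm e}\\(SR)^{\mathrm o}\end{bmatrix}
\]
for any $R$ with $p$ rows. For an admissible pair, write $\widehat F=[\widehat F_1,\widehat F_2]$ and $\widehat G=[\widehat G_1,\widehat G_2]$. These are polynomials in $y$ and $y^{-1}$ respectively. The constant terms of $\widehat F_1$ and $\widehat G_2$ have the forms
\[
L=\begin{bmatrix}I&0\\ \ast&I\end{bmatrix},\qquad U=\begin{bmatrix}I&\ast\\0&I\end{bmatrix}.
\]
Their inverses $2I-L$ and $2I-U$ cost no inversion.

\begin{lemma}[Halving the order]\label{lem:double}
If $(F,G)$ is admissible of block size $p$, then $(L^{-1}\widehat F,U^{-1}\widehat G)$ is admissible of block size $2p$ in the variable $y$. Let $\widetilde Q$ be a solution of order $k$ for the latter pair. Cut the middle $2p$ of its $4p$ columns into four block rows $R_1,\dots,R_4\in\Loc^{p\times2p}[y]$. Then
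\[
Q\coloneqq\begin{bmatrix}R_1(x^2)+xR_2(x^2)\\R_3(x^2)+xR_4(x^2)\end{bmatrix}
\]
is a solution of order $2k$ for $(F,G)$.
\end{lemma}
\begin{proof}
Admissibility follows from the definitions of $L$ and $U$ and from $\widehat G_1\equiv0$. In the variable $y$ we have $(\widehat F\widetilde Q)_{<k}=[y^{k-1}L,0]$ and $(\widehat G\widetilde Q)_{\ge0}=[0,U]$. The middle $2p$ columns of these equations read
\[
\begin{bmatrix}(FQ)^{\mathrm e}\\(FQ)^{\mathrm o}\end{bmatrix}_{<k}=y^{k-1}\begin{bmatrix}0&0\\I&0\end{bmatrix},\qquad
\begin{bmatrix}(GQ)^{\mathrm e}\\(GQ)^{\mathrm o}\end{bmatrix}_{\ge0}=\begin{bmatrix}0&I\\0&0\end{bmatrix}.
\]
In the variable $x$ they become $(FQ)_{<2k}=[x^{2k-1}I,0]$ and $(GQ)_{\ge0}=[0,I]$. Also $\deg Q<2k$.
\end{proof}

\section{Inversion with linearly many operations}\label{sec:linear}

The logarithm in Proposition~\ref{prop:uniform} arises because all levels of the recursion cost about the same. We remove it by working with small blocks, many of which fit into one $n\times n$ matrix. The algorithm first shrinks the blocks by \eqref{eq:block} until they have size about $n/\sqrt d$. It then enlarges them by Lemma~\ref{lem:double} until they have size $n$ again. In each phase, the cost of a level decays geometrically as the blocks get smaller.

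\subsection{Arithmetic with packed polynomials}

Let $q$ be a power of two that divides $n$, and put $p=n/q$. View each $n\times n$ matrix as a $q\times q$ array of $p\times p$ blocks. A polynomial of degree less than $\ell$ with $p\times p$ coefficients is \emph{$q$-packed} if it is stored in $\nu\coloneqq\lceil\ell/q^2\rceil$ such matrices, with the coefficient of
\[
x^{jq^2+aq+c},\qquad 0\le j<\nu,\quad 0\le a,c<q,
\]
in block $(a,c)$ of the $j$th matrix. A $1$-packed polynomial is just its list of coefficients. Linear combinations of packed polynomials are free. A Laurent polynomial is stored after multiplication by a known power of $x$. All costs in this subsection are numbers of $n\times n$ multiplications.

\begin{lemma}[Moving data]\label{lem:move}
Each of the following costs $O(\nu)$ on $q$-packed polynomials, provided inputs and outputs have degree less than $\ell$:
\begin{enumerate}[\normalfont(i)]
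\item multiplying by an integer power of $x$ and keeping the terms in a given interval of nonnegative degrees;
\item passing from $S$ to $S^{\mathrm e},S^{\mathrm o}$, or back;
\item for $q\ge2$, passing from four $q$-packed polynomials to the $(q/2)$-packed polynomial that has them as its four blocks, or back.
\end{enumerate}
\end{lemma}
\begin{proof}
A map $M\mapsto CMC'$ with constant zero-one matrices $C,C'$ can copy any submatrix to any prescribed rows and columns, leaving zeros elsewhere. It costs two multiplications. It suffices to split each operation into $O(1)$ such copies per stored matrix. The reverse operations use the reverse copies.

(i) Write the exponent as $j_0q^2+a_0q+c_0$ with $j_0\in\mathbb Z$ and $0\le a_0,c_0<q$. Adding it to $jq^2+aq+c$ produces two possible carries. For fixed $j$ and fixed values of the carries, the positions $(a,c)$ form a rectangle, which is translated into a single output matrix. An interval of degrees meets each matrix in at most three rectangles.

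(ii) The case $q=1$ is trivial. For $q\ge2$ and $\varepsilon\in\{0,1\}$, consider the map $u\mapsto2u+\varepsilon$ on degrees. On each quadrant of a stored matrix, the new matrix index is constant, the new block row depends only on $a$, and the new block column depends only on $c$.

(iii) For $q=2$ each matrix holds $O(1)$ blocks. For $q\ge4$, consider position $(a,c)$ of matrix $j$ in the $(q/2)$-packing. Write $j=4j'+j''$ and $a=2a'+a''$ with $0\le j''<4$ and $0\le a''<2$. The degree stored there is
\[
j'q^2+(j''q/4+a')q+(a''q/2+c).
\]
So one copy suffices for each $j$, each $a''$, and each of the four polynomials.
\end{proof}

\begin{lemma}[Blockwise products]\label{lem:hadamard}
Given two $n\times n$ matrices with blocks $M_{ac}$ and $M'_{ac}$, the matrix with blocks $M_{ac}M'_{ac}$ can be computed at cost $O(\sqrt q\log2q)$.
\end{lemma}
\begin{proof}
Let $\rho$ be the largest power of two with $\rho^2\le q$. Cut the array of blocks into $q^2/\rho^3\le4\rho$ rectangles of shape $\rho\times\rho^2$. It suffices to treat one rectangle at cost $O(\log2\rho)$. Index its blocks as $M_u$ with $u=(u_1,u_2,u_3)\in\{0,\dots,\rho-1\}^3$, where $u_1$ is the row and $(u_2,u_3)$ is the column.

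Let $J,K$ be subsets of $\{1,2,3\}$, each of size at most two, whose union is $\{1,2,3\}$. The \emph{layout} $(J\,|\,K)$ is the block matrix that has $M_u$ in block row $(u_j)_{j\in J}$ and block column $(u_j)_{j\in K}$, and zeros elsewhere. It fits into an $n\times n$ matrix because $\rho^2\le q$. The rectangle is given in layout $(1\,|\,23)$.

An index in $J\cap K$ can be removed from $J$ by summing block rows over it, which is one multiplication by a constant. An index in $K\setminus J$ can be added to $J$ in two steps. First repeat the block rows, again by one multiplication. Then \emph{mask}, that is, erase the blocks whose row and column give different values to this index. To mask, apply
\[
M\mapsto DMD'+(I-D)M(I-D')
\]
once for each of the $\log_2\rho$ binary digits of the index, where the diagonal zero-one matrices $D$ and $D'$ select the rows and columns in which that digit is one. The same operations are available for $K$. Hence each step in the chain
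\[
(1\,|\,23)\leftrightarrow(12\,|\,23)\leftrightarrow(12\,|\,3)\leftrightarrow(12\,|\,13)\leftrightarrow(2\,|\,13)\leftrightarrow(23\,|\,13)
\]
costs $O(\log2\rho)$ in either direction.

Bring $M$ to layout $(12\,|\,23)$ and $M'$ to layout $(23\,|\,13)$, and multiply the two matrices. The block in row $(a,b)$ and column $(a',c)$ of the product is $M_{abc}M'_{a'bc}$. Masking out the blocks with $a\ne a'$ leaves the required products in layout $(12\,|\,13)$. Convert this back to $(1\,|\,23)$.
\end{proof}

\begin{lemma}[Packed multiplication]\label{lem:product}
Two $q$-packed polynomials of degree less than $\ell$ can be multiplied at cost
\[
O\bigl(\lceil\ell/q^2\rceil\sqrt q\log2q\bigr).
\]
The same bound holds for multiplication modulo a fixed monic $f\in\Bbbk[x]$ of degree $\ell$.
\end{lemma}
\begin{proof}
Treat $x^{q^2}$, $x^q$, and $x$ as three independent variables, in which the degrees are less than $\nu$, $q$, and $q$. Use the tensor product of the three corresponding instances of \eqref{eq:bilinear}. In the first variable, the maps $\alpha,\beta,\gamma$ form linear combinations of stored matrices, which are free. In the second they act by left multiplication with the constant matrices $\alpha\otimes I_p$, $\beta\otimes I_p$, $\gamma\otimes I_p$. In the third they act by right multiplication with the transposes of these matrices. All these constants have $O(n)$ rows and columns, so the linear maps cost $O(\nu)$ in total. The entrywise product in \eqref{eq:bilinear} becomes $\kappa^3\nu$ applications of Lemma~\ref{lem:hadamard}.

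The result consists of $2\nu-1$ arrays of $(2q-1)\times(2q-1)$ blocks. Pad them with zeros to $2q\times2q$ blocks. Their quadrants form four $q$-packed polynomials. The required product is the sum of these four after multiplication by $1$, $x^q$, $x^{q^2}$, and $x^{q^2+q}$ respectively. This last step costs $O(\nu)$ by Lemma~\ref{lem:move}.

For reduction modulo $f$, we use the usual precomputed reciprocal. Let $f^*\in\Bbbk[x]$ be the quotient of $x^{2\ell}$ by $f$. If $\deg S<2\ell$, then $S/f-x^{-2\ell}f^*S$ has negative degree. So the remainder of $S$ is $S-f\cdot(x^{-2\ell}f^*S)_{\ge0}$, which takes two more products and a shift.
\end{proof}

\subsection{The two phases}

Algorithm~\ref{alg:solve} is the phase in which the blocks grow. Each $p\times p$ block of $F$, $G$, and $Q$ is stored as a separate $q$-packed polynomial.

\begin{algorithm}[!htb]
\caption{Schur algorithm with growing blocks}\label{alg:solve}
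\begin{algorithmic}[1]
\Require a power of two $q$ dividing $n$, an integer $1\le h\le q$, an admissible $(F,G)$ of block size $n/q$
\State if $q=1$, return the solution in Lemma~\ref{lem:split}(i);
\State find a solution $Q'$ of order $\lceil h/2\rceil q$ for $(F,G)$ by Lemma~\ref{lem:double} and a call with $(q/2,\lceil h/2\rceil)$;
\State if $h=1$, return $Q=Q'$;
\State form $P,F',G'$ as in Lemma~\ref{lem:split}(ii);
\State find a solution $Q''$ of order $\lfloor h/2\rfloor q$ for $(F',G')$ by Lemma~\ref{lem:double} and a call with $(q/2,\lfloor h/2\rfloor)$;
\State return $Q=PQ''$;
\Ensure a solution $Q$ of order $hq$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Operation count]\label{prop:solve}
Algorithm~\ref{alg:solve} is correct. It performs $h$ inversions and $O(q)$ multiplications of $n\times n$ matrices.
\end{proposition}
\begin{proof}
If $q=1$, then $h=1$ and the block size is $n$, so Lemma~\ref{lem:split}(i) applies. Let $q\ge2$. Each recursive call has parameters $(q/2,h')$ with $1\le h'\le q/2$. It returns a solution of order $h'q/2$ in block size $2n/q$, which Lemma~\ref{lem:double} turns into a solution of order $h'q$ in block size $n/q$. Correctness follows from Lemma~\ref{lem:split}(ii). The values of $h'$ add up to $h$ and there are no inversions outside the recursive calls, so the number of inversions is $h$.

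All polynomials in the call have $O(hq)=O(q^2)$ coefficients and occupy $O(1)$ matrices. Outside the recursive calls, the algorithm applies Lemmas~\ref{lem:move} and \ref{lem:product} a bounded number of times, with packing parameter $q$ or $q/2$. If $M(q)$ is the largest number of multiplications over $1\le h\le q$, then
\[
\frac{M(q)}{q}\le\frac{M(q/2)}{q/2}+O\Bigl(\frac{\log2q}{\sqrt q}\Bigr).
\]
The last term is summable over the powers of two, so $M(q)=O(q)$.
\end{proof}

Algorithm~\ref{alg:invert} adds the phase in which the blocks shrink. In it and in the theorem below, $r$ is the least power of two with $r\ge\sqrt d$, and $e\coloneqq r\lceil d/r\rceil$. Thus
\begin{equation}\label{eq:params}
d\le e\le r^2<4d,\qquad e<d+2\sqrt d.
\end{equation}

\begin{algorithm}[!htb]
\caption{Inversion over a simple extension}\label{alg:invert}
\begin{algorithmic}[1]
\Require generic $X=\sum_{j<d}\xi^jA_j$ of size $n$, with $r$ dividing $n$
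\State let $f$ be $(x+1)^{e-d}$ times the minimal polynomial of $\xi$;
\State regard $A=\sum_jA_jx^j$ as an $n\times n$ matrix over $\Loc[x]/\langle f\rangle$;
\State invert $A$ recursively by \eqref{eq:block} with equal blocks, keeping matrices of size $n/q$ in $q$-packed form;
\State at size $n/r$, invert instead by Lemma~\ref{lem:modinv} and Algorithm~\ref{alg:solve} with $(q,h)=(r,e/r)$;
\State substitute $x=\xi$ in the inverse of $A$;
\Ensure the coordinates of $X^{-1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Inversion with linearly many operations]\label{thm:upper}
Let $\FF/\Bbbk$ be a simple extension of degree $d$, and allow constant matrices.
\begin{enumerate}[\normalfont(i)]
\item If $r$ divides $n$, then Algorithm~\ref{alg:invert} is an inversion algorithm with $O(d)$ multiplications and $e<d+2\sqrt d$ inversions. If $d$ is a power of two, then $e=d$.
\item For every $n\ge\sqrt d$, there is an inversion algorithm of length $O(d)$.
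\end{enumerate}
\end{theorem}
\begin{proof}
(i) The polynomial $f$ is monic of degree $e$, and $f(0)\ne0$. We have $A\equiv I$, and this congruence passes to the leading block and the Schur complement in \eqref{eq:block}. So Lemma~\ref{lem:modinv} applies to each of the $r$ matrices of size $n/r$ at the bottom of the recursion. Algorithm~\ref{alg:solve} applies too, because $e/r\le r$ by \eqref{eq:params}. Hence we obtain the inverse of $A$ modulo $f$. It is $1$-packed and $f(\xi)=0$, so the last step yields $X^{-1}$ by linear combinations alone.

For each power of two $q\le r$, the algorithm performs $O(q)$ products and data movements on $q$-packed polynomials of degree $O(e)$, outside the calls to Algorithm~\ref{alg:solve}. For $q=r$ this count includes forming $F$, $G$, and $gQ_{11}$ in Lemma~\ref{lem:modinv}. By \eqref{eq:params}, $\lceil e/q^2\rceil=O(d/q^2)$. Lemmas~\ref{lem:move} and \ref{lem:product} therefore bound the cost of these steps by a constant multiple of
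\[
\sum_{q=1,2,4,\dots,r}q\cdot\frac{d}{q^2}\cdot\sqrt q\log2q
=d\sum_{q=1,2,4,\dots,r}\frac{\log2q}{\sqrt q}=O(d).
\]
By Proposition~\ref{prop:solve}, the $r$ calls to Algorithm~\ref{alg:solve} add $O(r^2)=O(d)$ multiplications and $r\cdot e/r=e$ inversions. There are no other inversions. If $d=2^m$, then $r=2^{\lceil m/2\rceil}$ divides $d$, and so $e=d$.

(ii) Since $r<2\sqrt d\le2n$, there is a multiple $n'$ of $r$ with $n\le n'\le2n$. Every matrix inverted by the algorithm for size $n'$ equals the identity when the input is the identity. We may therefore run that algorithm on $\diag(X,I_{n'-n})$, and every matrix it then inverts is congruent to $I$. Pad each $n'\times n'$ matrix with zeros to size $2n$, and store it as four $n\times n$ blocks. A multiplication costs eight multiplications of size $n$. For an inversion, pad with an identity block instead and use \eqref{eq:block}, at a cost of two inversions and six multiplications. The upper left block of the output is $X^{-1}$.
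\end{proof}

\begin{corollary}[Complexity of inversion]\label{cor:theta}
Let $\FF/\Bbbk$ be a simple extension of degree $d$, let $n\ge\sqrt d$, and allow constant matrices. The least length of an inversion algorithm is $\Theta(d)$. If $\FF/\Bbbk$ is a separable tower of $m$ quadratic extensions and $2^{\lceil m/2\rceil}$ divides $n$, then $2^m$ inversions and $O(2^m)$ multiplications suffice.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:lower}(iii) with Theorem~\ref{thm:upper}. A separable tower is simple by the primitive element theorem.
\end{proof}

\section{Conclusion}

For uniform algorithms, the two inversions and five operations of Frobenius inversion are the case $d=2$ of the lower bounds $d$ and $4d-3$. The first bound is exact in every degree. For simple extensions and large $n$, the second has the right order once constant matrices are allowed. We have not determined the exact least length for any $d\ge3$, nor whether $4d-3$ remains a lower bound for small $n$. It is also open whether uniform algorithms can attain length $O(d)$; for them our bounds are $4d-3$ and, over simple extensions, $O(d\log d)$.

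\begin{thebibliography}{99}

\bibitem{AG} G.~S. Ammar and W.~B. Gragg. Superfast solution of real positive definite Toeplitz systems. \emph{SIAM J. Matrix Anal. Appl.}, 9:61--76, 1988.

\bibitem{Bal} S.~Ballet. Curves with many points and multiplication complexity in any extension of $\mathbb F_q$. \emph{Finite Fields Appl.}, 5:364--377, 1999.

\bibitem{BCP} S.~Ballet, J.~Chaumine, J.~Pieltant, M.~Rambaud, H.~Randriambololona, and R.~Rolland. On the tensor rank of multiplication in finite extensions of finite fields and related issues in algebraic geometry. arXiv:1906.07456.

\bibitem{CUY} Q.~Chen, J.~Uhlmann, and K.~Ye. Generalizing Frobenius inversion to quaternion matrices. arXiv:2305.02477.

\bibitem{DLY} Z.~Dai, L.-H. Lim, and K.~Ye. Complex matrix inversion via real matrix inversions. arXiv:2208.01239.

\bibitem{deHoog} F.~de~Hoog. A new algorithm for solving Toeplitz systems of equations. \emph{Linear Algebra Appl.}, 88/89:123--138, 1987.

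\bibitem{HW} P.~Hrube\v{s} and A.~Wigderson. Non-commutative arithmetic circuits with division. \emph{Theory Comput.}, 11:357--393, 2015.

\bibitem{Reu} C.~Reutenauer. Inversion height in free fields. \emph{Selecta Math. (N.S.)}, 2:93--109, 1996.

\bibitem{Sto} A.~Storjohann. Notes on computing minimal approximant bases. In \emph{Challenges in Symbolic Computation Software}, Dagstuhl Seminar Proceedings, 2006.

\bibitem{Str69} V.~Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.}, 13:354--356, 1969.

\bibitem{Str87} V.~Strassen. Relative bilinear complexity and matrix multiplication. \emph{J. Reine Angew. Math.}, 375/376:406--443, 1987.

\end{thebibliography}
\end{document}
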